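# Size, Number and Shape of Bayesian Network Structures of Bounded d-Separation Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

The d-separation resolution of a Bayesian network structure is the lowest order of conditional independence (CI) tests that suffices to separate all of its non-adjacent pairs. We ask how dense the structures on $n$ nodes with resolution at most $k$ can be, how many there are, and what they look like. For every $1\le k=o(n)$, the maximal number of edges in the absence of large cliques is $(2/\sqrt{27}+o(1))\sqrt{k}\,n^{3/2}$. The logarithm of the number of structures is $\Theta(n^{3/2})$ for each fixed $k\ge1$, and it is $(1/\sqrt{27}+o(1))\sqrt{k}\,n^{3/2}\ln(n/k)$ for $\ln n\ll k\ll n$. In the latter range almost every structure essentially has two layers. One third of the nodes are causes, and two thirds are effects having about $\sqrt{kn/3}$ parents each. By contrast, for every $0\le k=o(n)$, the answers to the tests of order at most $k$ identify $2^{(1/4+o(1))n^2}$ Markov equivalence classes. Algorithms that need a separating set for each missing edge therefore recover a vanishing fraction of the structures that their tests could identify.

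**Keywords:** Bayesian networks, constraint-based structure learning, d-separation resolution, enumeration

## 1. Introduction

The structure of a Bayesian network is a directed acyclic graph (DAG) whose d-separations describe conditional independences among the variables. Constraint-based algorithms, such as PC (Spirtes et al., 2000) and recursive autonomy identification (RAI) (Yehezkel and Lerner, 2009), learn this structure by deleting an edge once a CI test has separated its endpoints. The order of a test is the size of its condition set. Tests become unreliable as the order grows, so the order is often capped in practice.

To describe the progress of RAI, Yehezkel and Lerner (2009) defined the d-separation resolution of a graph. An algorithm that deletes edges in this way, using correct tests of order at most $k$, can arrive at the true skeleton only if the resolution is at most $k$. The usual sufficient condition is that every node has at most $k$ parents. This condition is not necessary, as polytrees and complete graphs show, but it is not evident how much it misses.

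Several lines of work concern small separating sets. Acid and de Campos (1996) compute a smallest one for a given pair. Sondhi and Shojaie (2019) use small sets to block the short paths of a random network. The closest work on the class itself is that of Ganian et al. (2024), who give near-tight graph conditions for all pairs to have small separating sets and show that PC may still need exponential time. Textor et al. (2015) describe the DAGs that agree with given marginal independences, and Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023) extend this to any order $k$. Franquesa Monés et al. (2026) bound the number of tests when the order is unrestricted, and Schmid and Sly (2022) study the number of all Markov equivalence classes. To our knowledge, the density, the number and the typical form of the structures of resolution at most $k$ have not been determined for any $k\ge1$.

We answer these three questions. Throughout, let

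$$M=\frac{2}{\sqrt{27}}\sqrt{k}\,n^{3/2},\qquad \Delta=k^{2/3}n^{1/3},$$

so that $\Delta n=o(M)$ whenever $1\le k=o(n)$. A structure of resolution at most $k$ whose cliques have at most $\omega$ nodes has at most $M+3\Delta n+3\omega n$ edges, and the term $M$ is asymptotically attained (Proposition 5). With no restriction on cliques, the number of structures is $\exp\Theta(n^{3/2})$ for fixed $k\ge 1$ and $(n/k)^{(1/2+o(1))M}$ for $\ln n\ll k\ll n$ (Proposition 6). In the second range almost all of them consist essentially of two layers, with sizes in the ratio $1:2$ (Proposition 7). For comparison, at most $\exp(kn\ln(en/k))=\exp o(M)$ structures have fan-in at most $k$. Finally, we count the structures that tests of order at most $k$ identify when missing edges may also be inferred (Proposition 8).

The exponent $3/2$ comes from the Zarankiewicz problem (Kővári et al., 1954; Füredi, 1996). Related undirected notions are graphs whose non-adjacent nodes have few common neighbors (Fox et al., 2020) and set systems whose members are nested or nearly disjoint (Dukes, 2015). Counting common parents alone gives the constant $2/3$ in place of $2/\sqrt{27}$. The sharp constant and the two layers come from a second argument, which concerns grandparents. The resulting statement resembles the theorem of Kleitman and Rothschild (1975) that almost all partial orders have three layers.

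Section 2 gives definitions and two basic properties. Section 3 decomposes an arbitrary structure of bounded resolution, and Section 4 derives the main results. Section 5 discusses their meaning and limits.

## 2. Preliminaries

All DAGs have the node set $\{1,\dots,n\}$. Asymptotic statements refer to $n\to\infty$, and $k$ may depend on $n$. We write $Pa(v)$ for the parents of $v$ and $Fa(v)=Pa(v)\cup\{v\}$ for its family. The fan-in of $v$ is $|Pa(v)|$. Each node counts as its own ancestor. The number of edges directed from a set $A$ into a set $B$ is $e(A,B)$.

A pattern is a Markov equivalence class of DAGs. Its members share a skeleton (Verma and Pearl, 1990), so it contains at most $n!$ DAGs.

We use the walk form of d-separation (Shachter, 1998). A walk may repeat nodes and edges, and may consist of a single node. It is *active given $S$* if every occurrence of a node as a collider is in $S$ and every other occurrence is outside $S$. Two nodes outside $S$ are d-separated by $S$ if and only if no active walk joins them. A walk without colliders contains a common ancestor of its ends.

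**Definition 1 – *d-separation resolution*** (Yehezkel and Lerner, 2009): A DAG has resolution at most $k$ if every two non-adjacent nodes are d-separated by a set of at most $k$ nodes. Its resolution is the least such $k\ge0$.

**Definition 2 – *nested nodes***: For distinct nodes, $u\prec v$ means $Fa(u)\subseteq Fa(v)$. Two nodes are nested if $u\prec v$ or $v\prec u$. A chain is a set of pairwise nested nodes, and an antichain is a set in which no two nodes are nested.

If $u\prec v$, then $u\to v$ and $Pa(u)\subseteq Pa(v)$. Hence $\prec$ is a strict partial order, and every chain is a clique. The resolution is defined through non-adjacent pairs, but it constrains every pair that is not nested.

**Proposition 1**: In a DAG of resolution at most $k$, let $u$ and $v$ be distinct and not nested. Then some set of at most $k$ nodes meets every collider-free walk from $Fa(u)$ to $Fa(v)$. In particular, $|Fa(u)\cap Fa(v)|\le k$.

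**Proof**: First let $u$ and $v$ be non-adjacent, and let $S$ d-separate them, with $|S|\le k$. Suppose that a collider-free walk from $x\in Fa(u)$ to $y\in Fa(v)$ avoids $S$. Prepend $u\leftarrow x$ if $x\ne u$, and append $y\to v$ if $y\ne v$. No collider is created, so we obtain an active walk from $u$ to $v$, a contradiction.

Now let the nodes be adjacent, say $u\to v$. As they are not nested, $u$ has a parent $z\notin Fa(v)$. Then $z$ and $v$ are non-adjacent. Let $S$ d-separate them, with $|S|\le k$. The path $z\to u\to v$ forces $u\in S$. Suppose that a collider-free walk from $x\in Fa(u)$ to $y\in Fa(v)$ avoids $S$. Then $x\ne u$. Prepend $z\to u\leftarrow x$, and append $y\to v$ if $y\neq v$. The only collider is $u$, so we obtain an active walk from $z$ to $v$, a contradiction.

The last claim follows by considering walks of one node. ■

**Definition 3 – *primary edge***: A node $u$ is large if $|Fa(u)|>k$. An edge $x\to v$ is inherited if $x\in Pa(u)$ for some large $u\prec v$, and it is primary otherwise. The set of nodes having a primary edge into $v$ is $Pr(v)$.

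In a DAG of resolution at most $k$, the families of two nodes above a large node $u$ share more than $k$ members. By Proposition 1,

$$\text{the nodes above a large node form a chain.}\tag{1}$$

We let $\sigma(u)$ be the least node of this chain. It is undefined if the chain is empty or $u$ is not large.

**Proposition 2**: A DAG of resolution at most $k$ is determined by its primary edges and the partial map $\sigma$. Moreover, $|Pr(u)\cap Pr(v)|\le k$ for all $u\ne v$.

**Proof**: Let $u$ be large and $u\prec v$. By (1), iterating $\sigma$ from $u$ reaches $v$, and the parent sets increase along the way. Therefore

$$Pa(v)=Pr(v)\cup\bigcup_{w:\,\sigma(w)=v}Pa(w).$$

Since $\sigma$ has no cycles, this determines all parent sets.

For nodes that are not nested, the second claim follows from Proposition 1. If $u\prec v$ and $u$ is large, then $Pr(v)$ is disjoint from $Pa(u)$. If $u$ is not large, then $|Pr(u)|\le k$. ■

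## 3. Decomposition into Two Layers

In this section we fix a DAG of resolution at most $k$, where $1\le k\le n$, and put $s=\lceil(n/k)^{1/3}\rceil$. A node is *heavy* if its family has at least $(s+1)k$ members, and *light* otherwise. Let $A$ be the set of light nodes and $B$ the set of heavy nodes. Heavy nodes are large. Since $s+1\le3(n/k)^{1/3}$,

$$\text{every light node has fewer than }3\Delta\text{ parents.}\tag{2}$$

We show that all but $O(\Delta n)$ primary edges lead from $A$ to $B$.

### 3.1 Edges into an Antichain

A node with many heavy parents has many grandparents. Two such nodes then tend to share more grandparents than a small set can block. This gives the second inequality below.

**Proposition 3**: Every antichain $Q$ satisfies

$$e(A,Q)\le|Q|\sqrt{k|A|}+n,\qquad e(B,Q)\le2|Q|\Delta+2n.$$

**Proof**: We use the counting argument of Kővári et al. (1954) in the following form.

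**Lemma 1**: If $m$ subsets of an $N$-element set have pairwise intersections of size at most $\lambda$, then the sum $\Sigma$ of their sizes is at most $N+m\sqrt{\lambda N}$.

Indeed, let $d_x$ be the number of subsets containing $x$. Then $\Sigma^2\le N\sum_xd_x^2\le N(\Sigma+\lambda m^2)$. If $\Sigma\ge N$, this gives $(\Sigma-N)^2\le\lambda Nm^2$, which proves the lemma.

The first inequality is Lemma 1 for the sets $Pa(v)\cap A$, $v\in Q$, whose intersections are bounded by Proposition 1.

For the second, note that by (1) a heavy node is below at most one member of $Q$. Thus at most $n$ edges $w\to v$ from $B$ into $Q$ have $w\prec v$. For $v\in Q$, let $H(v)$ be the set of the remaining heavy parents of $v$. None of them is nested with $v$. We make two observations.

1. Every $w\in H(v)$ has at least $sk$ parents outside $Fa(v)$. This holds because $|Fa(w)|\ge(s+1)k$, $|Fa(w)\cap Fa(v)|\le k$ and $w\in Fa(v)$.
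2. Every $x\notin Fa(v)$ has at most $k$ children in $H(v)$. If it has any, then $x$ and $v$ are non-adjacent, and all of these children belong to every set that d-separates them.

Consequently, any $j$ members of $H(v)$ together have at least $sj$ parents outside $Fa(v)$. Hall's marriage theorem, applied to $s$ copies of each member, gives pairwise disjoint sets $C(v,w)\subseteq Pa(w)$ of size $s$, one for each $w\in H(v)$. Their union $C(v)$ has size $s|H(v)|$.

Let $v,v'\in Q$ be distinct, and let $S$ be the set provided for them by Proposition 1. If $x\in C(v,w)\cap C(v',w')$, then $w\leftarrow x\to w'$ is a collider-free walk from $Fa(v)$ to $Fa(v')$. So $S$ contains $x$, $w$ or $w'$. By disjointness, one node of $S$ accounts for at most $1+s+s\le3s$ nodes $x$ in this way. Hence $|C(v)\cap C(v')|\le3ks$, and Lemma 1 yields

$$\sum_{v\in Q}|H(v)|\le\frac ns+|Q|\sqrt{\frac{3kn}{s}}\le n+2|Q|\Delta.$$

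Adding the at most $n$ edges set aside completes the proof. ■

### 3.2 Reduction to Few Antichains

The heavy nodes may contain long chains. For primary edges, however, a chain can be represented by its top node, and the tops can be arranged in few antichains. Put $L=1+\log_2n$, and note that $L=O(\Delta)$.

**Proposition 4**: There is a set $T\subseteq B$ with the following properties, where the implied constants are absolute.

(a) $e(A,T')\le|T'|\sqrt{k|A|}+Ln$ for every $T'\subseteq T$.

(b) $e(B,T)=O(\Delta n)$.

(c) At most $e(A,T)$ primary edges lead from $A$ to $B$, and there are $O(\Delta n)$ other primary edges.

In particular, the DAG has at most $M+O(\Delta n)$ primary edges.

**Proof**: We partition $B$ into chains by the standard procedure of stripping the pendant paths of a forest. In each round, consider the minimal nodes of what remains of $B$. Call a remaining node *simple* if exactly one of these minimal nodes is equal to it or below it. By (1), the simple nodes belonging to one minimal node form a chain. Nodes of two different chains are not nested, since the upper one would be above two minimal nodes. We record these chains and remove all simple nodes.

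Every new minimal node is above at least two old ones. By (1), an old minimal node is below at most one new one. The number of minimal nodes is thus at least halved in each round, and there are at most $L$ rounds.

Let $T$ consist of the tops of all recorded chains. It is a disjoint union of at most $L$ antichains, and so is each of its subsets. Proposition 3 gives (a), and it gives $e(B,T)\le2\Delta n+2Ln$, which is (b).

The nodes of a recorded chain are large, so their sets $Pr(\cdot)$ are pairwise disjoint. All of these sets lie in the parent set of the top. Hence, for any node set $Z$, at most $e(Z,T)$ primary edges lead from $Z$ into $B$. Taking $Z=A$ and $Z=B$, and using (2) for the edges into $A$, proves (c).

Finally, $|A|+|T|\le n$, and

$$\max\{y\sqrt x:\ x,y\ge0,\ x+y\le1\}=2/\sqrt{27},\tag{3}$$

with the maximum attained only at $(x,y)=(1/3,2/3)$. Thus $|T|\sqrt{k|A|}\le M$. ■

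## 4. Size, Number and Shape

Sections 4.1 and 4.2 match the bounds of Section 3 by constructions. Section 4.3 deduces the typical structure, and Section 4.4 compares separation with identification.

### 4.1 Size

Disjoint unions of complete DAGs have resolution 0, so a bound on the number of all edges must involve the size of the cliques.

**Proposition 5**: Let $1\le k\le n$. A DAG of resolution at most $k$ with no clique of more than $\omega$ nodes has at most

$$\frac{2}{\sqrt{27}}\sqrt k\,n^{3/2}+3k^{2/3}n^{4/3}+3\omega n$$

edges. If $k=o(n)$ and $3\le\omega=o(\sqrt{kn})$, then the maximal number of edges is $(1+o(1))M$.

**Proof**: Chains are cliques. Grouping the heavy nodes by the length of the longest chain ending at them therefore partitions $B$ into at most $\omega$ antichains. By (2) and Proposition 3, the number of edges is at most

$$3\Delta|A|+\big(|B|\sqrt{k|A|}+\omega n\big)+\big(2\Delta|B|+2\omega n\big).$$

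Together with (3), this proves the upper bound. The lower bound rests on two known ways of producing set systems.

**Lemma 2**: Let $1\le k=o(n)$ and $a=\lfloor n/3\rfloor$.

(a) If $k/\ln n\to\infty$, there is $r=(1-o(1))\sqrt{ka}$ such that, with probability tending to 1, $n-a$ independent uniform $r$-subsets of an $a$-element set have pairwise intersections of size at most $k$.

(b) In all cases, an $a$-element set has $m$ subsets, with $(1-o(1))a\le m\le a$, that have size $(1-o(1))\sqrt{ka}$ and pairwise intersections of size at most $k$.

For (a), put $\varepsilon=3\sqrt{(\ln n)/k}$ and $r=\lfloor(1-\varepsilon)\sqrt{ka}\rfloor$. The size $X$ of one intersection is hypergeometric with mean $\mu\le(1-\varepsilon)k$. It satisfies $P(X\ge\mu+t)\le\exp(-t^2/(2\mu+2t/3))$ (Janson et al., 2000, Theorems 2.1 and 2.10). Taking $t=k-\mu$ gives $P(X\ge k)\le e^{-\varepsilon^2k/2}=n^{-9/2}$. A union bound over the pairs proves (a).

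Part (b) follows from (a) when $k\ge(\ln n)^2$. For smaller $k$ we use the construction of Füredi (1996). By the Siegel–Walfisz theorem (Davenport, 2000), for large $x$ and every $k\le(\ln x)^3$ the interval $[x-x/\ln x,\,x]$ contains a prime congruent to 1 modulo $k$. Take such a prime $q$ for $x=\sqrt{ka}$, and let $K$ be the subgroup of order $k$ of $\mathbb F_q^{*}$.

The points are the orbits of $\mathbb F_q^2\setminus\{0\}$ under multiplication by $K$. There are $m=(q^2-1)/k$ of them, and $(1-o(1))a\le m\le a$. With the orbit of $y$, associate the set of orbits of those $z$ for which $y\cdot z\in K$. This set has $q$ points. The sets of two different orbits share $k$ points if their representatives are linearly independent, and no point otherwise. This proves the lemma.

Now take $a$ parentless nodes and subsets $P_1,\dots,P_m$ of them as in Lemma 2(b). For each $i$, add two nodes $u_i$ and $v_i$, the edges from every member of $P_i$ to both, and the edge $u_i\to v_i$. This doubling follows a construction of Bollobás and Győri (2008). Leave any other nodes isolated. The DAG has $(1-o(1))M$ edges and no clique of four nodes.

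A non-adjacent pair that includes a parentless node has no common ancestor, so the empty set d-separates it. Any other non-adjacent pair has one node in $\{u_i,v_i\}$ and one in $\{u_j,v_j\}$, with $i\ne j$. Condition on $S=P_i\cap P_j$. No node of $S$ can be a collider, so an active walk would be collider-free and would contain a common ancestor of the pair. All common ancestors lie in $S$, so no such walk exists. The resolution is therefore at most $k$. ■

Proposition 5 can also be read as a lower bound on the order of testing. Suppose that the average fan-in is $d$, with $\sqrt n\ll d\ll n$, and that all cliques have size $o(d)$. Then the resolution is at least $(27/4-o(1))\,d^2/n$, and the constant $27/4$ cannot be improved.

### 4.2 Number

Let $R(n,k)$ be the number of DAGs of resolution at most $k$. From here on, cliques are unrestricted.

**Proposition 6**:

(a) $R(n,0)=(n+1)^{n-1}$.

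(b) If $1\le k=o(n)$, then
$$\big(\tfrac{\ln2}{2}-o(1)\big)M\le\ln R(n,k)\le\big(\tfrac12+o(1)\big)M\ln(n/k).$$

(c) If in addition $k/\ln n\to\infty$, then the upper bound is attained:
$$\ln R(n,k)=\Big(\frac1{\sqrt{27}}+o(1)\Big)\sqrt k\,n^{3/2}\ln\frac nk.$$

(d) For every fixed $k\ge1$, $\ln R(n,k)=\Theta(n^{3/2})$.

Parts (b) to (d) also hold for the number of patterns.

Part (a) is included for comparison. The graphs involved are familiar from the study of marginal independence (see Textor et al., 2015).

**Proof**: The claim about patterns follows from the others because $\ln n!=o(M)$.

(a) For $k=0$ every node is large, and by Proposition 1 every edge $u\to v$ has $u\prec v$. The DAG is thus the transitive closure of the rooted forest with edges $u\to\sigma(u)$. Conversely, take the transitive closure of any forest directed towards its roots. Non-adjacent nodes have no common ancestor in it, so its resolution is 0. Different forests have different closures, and by Cayley's formula there are $(n+1)^{n-1}$ rooted forests.

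(b) There are at most $(n+1)^n$ partial maps $\sigma$. By Proposition 2, for $1\le J\le n^2$ the number of DAGs of resolution at most $k$ with at most $J$ primary edges is at most

$$(n+1)^n\sum_{j\le J}\binom{n^2}{j}\le(n+1)^n\Big(\frac{en^2}{J}\Big)^{J}.\tag{4}$$

By Proposition 4, some $J=(1+o(1))M$ covers all of them. For $J=\Theta(M)$ we have $\ln(en^2/J)=\frac12\ln(n/k)+O(1)$. This gives the upper bound.

Call a DAG *two-layered* if no node has both a parent and a child. If its parent sets have pairwise intersections of size at most $k$, then its resolution is at most $k$. Indeed, conditioning on the common parents separates any non-adjacent pair, as in the proof of Proposition 5. Lemma 2(b) gives such a DAG with $(1/2-o(1))M$ edges. Every subset of these edges forms another one, which gives the lower bound.

(c) Fix $a$ parentless nodes, and give each other node $r$ parents among them. By Lemma 2(a), for large $n$ at least half of the choices have resolution at most $k$. Hence

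$$\ln R(n,k)\ge(n-a)\ln\binom ar-\ln2\ge(n-a)\,r\ln\frac ar-\ln 2=\big(\tfrac12-o(1)\big)M\ln\frac nk.$$

(d) It remains to remove the logarithm from the upper bound. We use the following theorem.

**Lemma 3** (Ferber et al., 2020): Let $F$ be a fixed graph containing a cycle. If graphs on $N$ vertices with no subgraph isomorphic to $F$ have $O(N^\alpha)$ edges, then the number of such graphs is $2^{O(N^\alpha)}$.

Represent the primary edges by a bipartite graph on two copies of the node set, joining $v$ on the left to $x$ on the right when $x\in Pr(v)$. By Proposition 2, no two left vertices have $t=k+1$ common neighbors. Two right vertices may have many common neighbors, so we need a forbidden graph that works in either orientation.

Let $F$ consist of two disjoint copies of $K_{2,t}$, with two-element sides $\{u,u'\}$ and $\{v,v'\}$, together with the edge $uv$. A copy of $F$ in our bipartite graph would place one of these two pairs on the left. So there is no such copy.

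We check the hypothesis of Lemma 3 for $\alpha=3/2$. Take an $F$-free graph on $N$ vertices, and pass to a bipartite subgraph with at least half of its edges. Call a vertex *paired* if it has at least $t+2$ common neighbors with another vertex. Suppose that an edge joins paired vertices $u$ and $v$, with partners $u'$ and $v'$. Choose $t$ common neighbors of $u,u'$ other than $v,v'$, and $t$ common neighbors of $v,v'$ other than $u,u'$. These two sets lie on opposite sides, so we obtain a copy of $F$. Thus every edge has an unpaired end. Lemma 1, applied to the neighborhoods of the unpaired vertices, bounds the number of edges by $O(N^{3/2})$.

By Lemma 3 there are $2^{O(n^{3/2})}$ possible sets of primary edges. Multiplying by $(n+1)^n$ completes the proof. ■

In the two-layered DAGs used above, every non-adjacent pair is separated by at most $k$ parents of one of its nodes. Given correct tests, PC finds a separating set for each such pair by the end of order $k$. The estimates (b) to (d) therefore also count the structures whose skeleton PC recovers when it is stopped after order $k$.

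### 4.3 Shape

**Proposition 7**: Let $k/\ln n\to\infty$ and $k=o(n)$. With probability tending to 1, a uniformly random DAG of resolution at most $k$ has disjoint node sets $A$ and $T$ such that:

(a) $|A|=(1/3+o(1))n$ and $|T|=(2/3+o(1))n$.

(b) $(1+o(1))M$ edges lead from $A$ to $T$, and only $O(\Delta n)=o(M)$ other edges end in $A\cup T$.

(c) Every node of $A$ has fewer than $3\Delta=o(\sqrt{kn})$ parents, and all but $o(n)$ nodes of $T$ have $(1+o(1))\sqrt{kn/3}$ parents.

**Proof**: Fix $\varepsilon\in(0,1)$. By (4) and Proposition 6(c), a vanishing fraction of the DAGs have at most $(1-\varepsilon)M$ primary edges. Letting $\varepsilon$ tend to 0 slowly enough, we may assume that the DAG has at least $(1-o(1))M$ primary edges.

Take $A$ and $T$ from Section 3, and put $\rho=\sqrt{k|A|}$. By Proposition 4 and (3),

$$(1-o(1))M\le e(A,T)\le|T|\rho+Ln\le(1+o(1))M.\tag{5}$$

The function in (3) is continuous on a compact set and has a unique maximizer, so (a) follows. Part (b) follows from (5), (2) and Proposition 4(b).

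The first half of (c) is (2). For the second half, apply Proposition 4(a) to the nodes of $T$ that have more than $\rho$ parents in $A$. Their total excess over $\rho$ is at most $Ln$. By (5), $e(A,T)=|T|\rho+o(M)$, so the total deficit of the other nodes of $T$ is $o(M)$. Including the parents in $B$, we obtain

$$\sum_{v\in T}\big|\,|Pa(v)|-\rho\,\big|=o(M)=o(n\rho).$$

Since $\rho=(1+o(1))\sqrt{kn/3}$, Markov's inequality gives (c). ■

In the terminology of Yehezkel and Lerner (2009), once the exceptional edges are discarded, $T$ is a descendant sub-structure that is autonomous given the exogenous causes $A$.

### 4.4 Separation and Identification

Low-order tests can show that an edge is absent without separating its endpoints (Wienöbst and Liśkiewicz, 2020). We now measure how much this adds. Following Kocaoglu (2023), two DAGs are *$k$-Markov equivalent* if they have the same d-separations with condition sets of size at most $k$. Let $N(n,k)$ be the number of $k$-Markov equivalence classes. Let $I(n,k)$ be the number of these classes that consist of a single pattern, that is, the number of patterns identified by tests of order at most $k$.

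**Proposition 8**: If $0\le k=o(n)$, then both $\log_2I(n,k)$ and $\log_2N(n,k)$ equal $(1/4+o(1))n^2$.

**Proof**: As $I(n,k)\le N(n,k)$, it suffices to bound $N$ from above and $I$ from below.

From each class choose a DAG with the fewest edges. Suppose that it has an edge $x\to y$ and more than $k$ nodes $z$ with $x\to z\to y$. For any $S$ with $|S|\le k$, one such $z$ lies outside $S$. In a walk that is active given $S$, every traversal of $x\to y$ can be replaced by a traversal of $x\to z\to y$, and the walk stays active. Deleting $x\to y$ therefore leaves the DAG in its class, contrary to its choice.

Every triangle of a DAG consists of an edge $x\to y$ and a path $x\to z\to y$. The chosen DAG thus has at most $kn^2=o(n^3)$ triangles. By the triangle removal lemma (Ruzsa and Szemerédi, 1978), a graph with $o(n^3)$ triangles can be made triangle-free by deleting $o(n^2)$ edges. There are $2^{(1/4+o(1))n^2}$ triangle-free graphs (Erdős et al., 1976), $2^{o(n^2)}$ choices for the deleted edges, and at most $n!$ acyclic orientations. This proves the upper bound.

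For the lower bound we compare neighborhoods of marginal dependence, as in Textor et al. (2015). Fix a set $Z$ of $\lfloor n/2\rfloor$ parentless nodes, and give every other node an arbitrary subset of $Z$ as its parents. One uniformly random subset is contained in another with probability $(3/4)^{|Z|}$. So in all but a vanishing fraction of these $2^{\lfloor n^2/4\rfloor}$ DAGs, the chosen subsets are pairwise incomparable and have at least two members. Let $G$ be such a DAG, and let $G'$ have the same marginal independences.

Let $D(x)$ be the set of nodes sharing an ancestor with $x$. It is the same in $G$ and $G'$. An edge $x\to y$ of $G'$ forces $D(x)\subseteq D(y)$. In $G$, the set $D(x)\cap Z$ equals $\{x\}$ for $x\in Z$ and $Pa(x)$ otherwise. The inclusion is therefore possible only if $x\to y$ is an edge of $G$, so $G'$ is a subgraph of $G$. If $G'$ lacked an edge of $G$, its endpoints would be marginally independent in $G'$ but not in $G$. Hence $G'=G$, and $G$ is alone in its class for every $k\ge0$. ■

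## 5. Discussion

Bounded fan-in describes very little of what bounded resolution allows. For $\ln n\ll k\ll n$, most nodes of a typical structure of resolution at most $k$ have about $\sqrt{kn/3}$ parents. A stopping rule that waits for the order to reach the number of potential parents, as in PC and RAI, then runs to orders far above those needed to separate every pair. Bounded resolution is nevertheless restrictive. In every such structure, all but $O(k^{2/3}n^{4/3})$ primary edges pass from one layer to another.

There are $2^{(1/2+o(1))n^2}$ patterns in all, since every undirected graph is a skeleton. By Proposition 8, tests of any sublinear order reach half of this exponent, and marginal tests already do so. By Proposition 6, requiring a separating set for each missing edge lowers the exponent to $o(n^2)$, and to $\Theta(n^{3/2})$ for a fixed positive order. This supports rules that infer missing edges, such as those of Wienöbst and Liśkiewicz (2020). These conclusions concern correct tests and weigh all structures equally. They do not say that networks met in applications are typical in this sense.

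Some cases remain open. For fixed $k\ge1$ we have determined the order of $\ln R(n,k)$ but not its leading constant. For unbounded $k=O(\ln n)$ our bounds differ by a logarithmic factor, and Proposition 7 is proved only above that range. For $k$ proportional to $n$, the structures of fan-in at most $k$ and the two-layered ones both number $2^{\Theta(n^2)}$, and we do not know which form dominates.
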